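# Stochastic Streams: Second Passes vs. Fresh Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm that reads IID samples seems to have little use for a second pass, since it can ask for more samples instead. We show that this intuition fails, even for samples of logarithmic length. For every $0<\epsilon<1/2$ and infinitely many $t$, we construct a testing problem over a domain of size $\mathrm{poly}(t)$ that is solved with two passes, $t$ samples and $O(\log t)$ bits of memory. A one-pass algorithm with $t^{\epsilon/30}$ bits needs more than $t^{3/2-\epsilon}$ samples. Thus exponentially more space and polynomially more data, taken together, can be worth less than a second pass.

Conversely, given free access to a random string, $p$ passes over $t$ samples from a domain of size $n$ can always be replaced by one pass over $\mathrm{poly}(n,t,p)$ samples, at an additive logarithmic cost in space. On polynomial-size domains, a polynomial increase in samples is therefore always sufficient and sometimes necessary. On exponentially large domains, we show that a superpolynomial increase can be necessary unless the space grows almost quadratically.

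**Keywords and phrases** data streams, sample complexity, multiple passes, memory lower bounds, noisy parities

## 1 Introduction

A system that monitors a source of data must decide whether to keep a log that it can read again. When the data are independent and identically distributed, such a log looks redundant. The object of interest is the source, and tomorrow's samples say as much about it as today's. In this paper we ask whether that reasoning is sound for an algorithm with little working memory.

We use the model of Crouch, McGregor, Valiant and Woodruff [7]. An algorithm reads $t$ IID samples from an unknown distribution $D$, keeps $s$ bits between samples, and must output a value $f(D)$. A $p$-pass algorithm reads the same samples $p$ times in the same order. Its update rule is arbitrary, and may depend on the position in the stream and on a read-only random string that is not charged as space. There are two questions:

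1. The simulation question: how many fresh samples suffice to replace the extra passes?
2. The separation question: can two passes solve a problem that one pass cannot, even with far more space and far more samples?

**Passes and Data Streams.** Extra passes are known to help when the answer is a function of the stream itself, even if the order is random [19, 3]. In that setting no further data is available. For properties of a distribution the experience has been different. For example, Chang and Kannan [4] used many passes to learn densities from adversarially ordered samples, and Guha and McGregor [14] gave a small-space algorithm that uses one pass over an IID stream.

Lower bounds point the same way. Those for frequency moments and planted structures extend to $p$ passes with a loss polynomial in $p$ [16, 2, 9]. Raz's quadratic memory bound for learning parities [23] was extended in a weaker form to two passes [11], and then in full to any constant number of passes [17]. On $n$ variables, even $\sqrt n$ passes still require order $n^{3/2}$ bits unless the number of samples is exponential [27].

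**Rereading vs. Supersampling.** Crouch et al. call it *supersampling* when an algorithm draws extra data in order to save space. Separating supersampling from rereading is difficult when samples are short. If the second pass needs only a few of the old samples, a one-pass algorithm can hope to store them. If it needs many, the first pass cannot have remembered much about each, and fresh samples should do as well. To our knowledge, no superpolynomial gap in space between one pass and two was known for IID samples that fit in memory, once the one-pass algorithm is allowed substantially more samples.

**Our Results.** We obtain the following.

1. *Separation.* For $\log N\le S\le N$ we construct a problem over a domain of size $N^{O(1)}$. Two passes solve it with
$$s=O(\log N),\qquad t=O(N^2S^6\log N),$$
whereas one pass with $S$ bits requires $t=\Omega(N^3)$. This is our main result, and it is proved in Section 2.
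2. *Simulation.* Over a domain of size $n$, a $p$-pass algorithm with $s$ bits and $t$ samples can be simulated in one pass with $s+O(\log(ntp))$ bits and $\tilde O(pn^2t^3)$ samples, where $\tilde O$ hides logarithmic factors. The simulation uses the free random string. See Section 3.
3. *Large Domains.* For fixed $0<\epsilon<1$, there is a problem on $O(m)$-bit samples that two passes solve with $O(m)$ bits and $O(m)$ samples. One pass needs either $\Omega(m^{2-\epsilon})$ bits or $2^{\Omega(m^{\epsilon/3})}$ samples. See Section 4.

The last two results are short applications of known tools, and they put the first in context.

Crouch et al. asked for a general framework for sample/space trade-offs. Our separation constrains the answer: a lower bound method that extends to two passes with only a polylogarithmic loss cannot determine the one-pass trade-off of every problem. The separating problem is built for this purpose, and we do not claim such a gap for any standard estimation task.

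## 2 Path Replay

Let $N$ be a large power of two and let $S$ be an integer with $\log N\le S\le N$. We write $\log$ for the base-2 logarithm, and arithmetic on bit strings is over $\mathbb F_2$. Set
$$K=6S,\qquad \ell=360\log N,\qquad \gamma=\frac1{2(S+\ell+1)},\qquad q=\frac{\gamma^2}{4NK^2}.$$
Thus $\gamma=\Theta(1/S)$ and $q=\Theta(1/(NS^4))$. All implied constants in this section are absolute.

Take a graph with layers $0,\dots,S$ of $N$ nodes each, and with all edges between consecutive layers. Its edge set $E$ has size $SN^2\le N^3$. Fix a node $z_0$ in layer $0$. Also fix a multiset $\mathcal C\subseteq\{0,1\}^K$ of size $N^{O(1)}$ such that
$$\Big|\mathop{\mathbb E}_{c\in\mathcal C}(-1)^{\langle c,w\rangle}\Big|\le N^{-4}\qquad\text{for all } w\ne0. \tag{1}$$
Such small-bias sets are constructed in [1]. An element of $\mathcal C$ is always represented by its index.

An instance consists of a *potential* $G(u)\in\{0,1\}^K$ for each node, a *key* $\kappa_e\in\{0,1\}^\ell$ for each edge, and a bit $\theta$. The *label* of an edge $e=\{u,u'\}$ is $Y_e=G(u)+G(u')$. For $z$ in the last layer, let $\Delta_z=G(z_0)+G(z)$. This is the sum of the labels along any path from $z_0$ to $z$.

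A sample from the instance has one of three types:

1. With probability $q$, a *key sample* $(e,\kappa_e)$.
2. With probability $q$, a *challenge* $(z,\,c,\ \theta+\langle c,\Delta_z\rangle)$.
3. Otherwise, a *ciphertext* $(e,\,j,\,a,\ Y_e[j]+\langle a,\kappa_e\rangle+\zeta)$.

Here the edge $e$, the last-layer node $z$, the vector $c\in\mathcal C$, the index $j\in[K]$ and the vector $a\in\{0,1\}^\ell$ are uniform and independent. The noise bit $\zeta$ is independent and equals $0$ with probability $(1+\gamma)/2$. The *header* of a sample is its type together with all its fields except the last. The domain has size $N^{O(1)}$.

The *path replay* problem is to output $\theta$. The algorithm in Section 2.1 shows in particular that the distribution determines $\theta$.

▶ **Theorem 1.** *On every instance, path replay can be solved with probability at least $0.97$ using two passes, $O(\log N)$ bits and $O(N^2S^6\log N)$ samples. Any one-pass algorithm with $S$ bits that succeeds with probability at least $2/3$ on every instance requires $\Omega(N^3)$ samples.*

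Taking $S=\lceil N^{\epsilon/10}\rceil$ makes the two-pass sample size $t=N^{2+0.6\epsilon+o(1)}$, which gives the following.

▶ **Corollary 2.** *For every $0<\epsilon<1/2$ and infinitely many $t$, there is a problem over a domain of size $t^{O(1)}$ that two passes solve with $t$ samples and $O(\log t)$ bits, and for which one pass with $t^{\epsilon/30}$ bits requires more than $t^{3/2-\epsilon}$ samples.*

The idea of the construction is as follows. Key samples let an algorithm walk from $z_0$ to a random last-layer node $z$, where a challenge tells it which parity of the labels it should have computed. With $S$ bits it cannot have kept all the keys on the path, nor the whole sum of the labels. It could read a challenge first, but then it must reach a prescribed node. Waiting for a prescribed edge takes $N$ times longer than waiting for an arbitrary edge out of the current node.

### 2.1 The Upper Bound

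The algorithm runs the sampling walk of [7] twice on the same data.

**Proof of the upper bound in Theorem 1.** Let
$$\Lambda=\ln(100SK),\qquad M=\lceil4|E|K\gamma^{-2}\Lambda\rceil,\qquad T=KM.$$
Divide the stream into $2S+1$ blocks of length $T$. The total length is $O(N^2S^6\log N)$.

The first pass starts at $z_0$. In block $2i-1$, for $i\le S$, it follows the first key sample whose edge leads from the current node to layer $i$. In the last block it stores the first challenge $(z,c,b)$ whose node $z$ is the end of the walk. During each of these waits a sample is suitable with probability at least $q/(SN)$. Since $Tq/(SN)\ge\Lambda$, each wait fails with probability at most $\exp(-\Lambda)$.

The second pass applies the same rule, so it meets the same edges and keys. Suppose block $2i-1$ supplies $(e,\kappa_e)$. Split block $2i$ into $K$ parts of length $M$. In part $j$, estimate $Y_e[j]$ by the majority of $b'+\langle a,\kappa_e\rangle$ over the ciphertexts of the form $(e,j,a,b')$.

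A sample casts a vote with probability $\pi\ge1/(2|E|K)$, and a vote is correct with probability $(1+\gamma)/2$. The even blocks are independent of the walk, so the Chernoff bound gives an error probability of at most
$$\big(1-\pi+\pi\sqrt{1-\gamma^2}\big)^M\le\exp(-M\pi\gamma^2/2)\le\exp(-\Lambda).$$

The algorithm adds each product $c[j]\,Y_e[j]$ to $b$ as it goes. If nothing fails, the result is $b+\langle c,\Delta_z\rangle=\theta$. The total failure probability is at most $(S+1+SK)\exp(-\Lambda)\le0.03$. The memory holds one edge, one key, one challenge and a constant number of counters. ◀

### 2.2 Technique: Hiding Labels Behind Short Keys

The ciphertexts are a form of bounded-storage encryption [18, 23]. We need them to look random to an algorithm whose memory is much longer than a key. For a single uniform key, memory lower bounds that grow with the inverse bias were proved by Garg, Kothari, Liu and Raz [10], and sharpened in [28].

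Our algorithm may already have seen many keys, and may remember, say, their sum. We therefore need a statement about arbitrarily correlated keys. The proof is a variant of Raz's truncation method [24], and it uses the small bias to limit progress per step as in [10].

▶ **Lemma 3.** *Let $\kappa_1,\dots,\kappa_m\in\{0,1\}^\ell$ have any joint distribution with $\Pr[\kappa_e=k]\le\beta$ for all $e,k$. Fix $e_1,\dots,e_t\in[m]$. In the real stream, item $i$ is $(a_i,b_i)$, where $a_i$ is uniform and $b_i=\langle a_i,\kappa_{e_i}\rangle+\zeta_i$, with independent noise as above. In the null stream, all items are uniform and independent. Suppose $1/\gamma\ge2(S+\ell+1)$. Then the final states of any deterministic one-pass algorithm with $S$ bits on the two streams have total variation distance at most*
$$t\sqrt{2\beta}+8\beta mt^2.$$

**Proof.** Probabilities and expectations refer to the null stream unless marked otherwise. Let $v_i$ be the state after $i$ items, and put $\chi_i(\kappa)=(-1)^{b_i+\langle a_i,\kappa_{e_i}\rangle}$. Given the key tuple $\kappa$, a real item has density $1+\gamma\chi_i(\kappa)$ with respect to a null item.

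We define nonnegative measures $\nu_i,\mu_i$ on key tuples, each a function of $v_i$. Let $\mu_0$ be the law of $\kappa$, and let
$$\nu_i(\kappa)=\mathbb E\big[\mu_{i-1}(\kappa)(1+\gamma\chi_i(\kappa))\ \big|\ v_i\big].$$
Call $k$ *heavy for $e$* at time $i$ if $\nu_i(\kappa_e=k)>2\beta$. Obtain $\mu_i$ from $\nu_i$ by deleting every tuple in which some $\kappa_e$ is heavy for $e$. Then
$$\mu_i(\kappa_e=k)\le2\beta\quad\text{and}\quad\nu_i(\kappa_e=k)\le4\beta\qquad\text{for all }e,k.$$

By induction on $i$, the measure $\mu_i$ at a state $v$ satisfies
$$\Pr[v_i=v]\,\mu_i(\kappa)\le\Pr\nolimits_{\rm real}[v_i=v,\ \kappa].$$
Write $\|\cdot\|$ for total mass. It follows that $\mathbb E\|\mu_i\|\le1$, and that the distance we want is at most $\mathbb E\,\big|\|\mu_t\|-1\big|$.

Let $\lambda$ be the restriction of $\mu_{i-1}$ to any fixed set of tuples, and let $\xi=\sum_\kappa\lambda(\kappa)\chi_i(\kappa)$. By orthogonality of parities,
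$$|\xi|\le\|\lambda\|,\qquad\mathbb E[\xi\mid v_{i-1}]=0,\qquad\mathbb E[\xi^2\mid v_{i-1}]=\sum_k\lambda(\kappa_{e_i}=k)^2\le2\beta\|\lambda\|. \tag{2}$$
For $\lambda=\mu_{i-1}$ we have $\|\nu_i\|=\mathbb E[\,\|\mu_{i-1}\|+\gamma\xi\mid v_i]$ and $\mathbb E|\xi|\le\sqrt{2\beta}$. Jensen's inequality and induction now give
$$\mathbb E\,\big|\|\mu_t\|-1\big|\le t\sqrt{2\beta}+\sum_{i=1}^t\mathbb E\big[\|\nu_i\|-\|\mu_i\|\big]. \tag{3}$$

It remains to bound the deleted mass. Fix $e$ and a set $H$ of $t$ key values, and define
$$Z_i=\frac{\mu_i(\kappa_e\in H)}{2\beta t},\qquad Z_i'=\frac{\nu_i(\kappa_e\in H)}{2\beta t}.$$
Then $Z_0\le1/2$ and $Z_i\le\min(1,Z_i')$. By (2), we can write $Z_i'=\mathbb E[Z_{i-1}+\gamma\xi'\mid v_i]$. Here $|\xi'|\le1$, and given $v_{i-1}$ the variable $\xi'$ has mean zero and second moment at most $1/t$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, Jensen's inequality gives
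$$\mathbb E\exp(Z_i'/\gamma)\le(1+1/t)\,\mathbb E\exp(Z_{i-1}/\gamma).$$
Iterating and applying Markov's inequality, we get $\Pr[Z_i'>1]\le\exp(1-1/(2\gamma))\le2^{-S-\ell}$.

Suppose a state $v$ at time $i$ has at least $t$ heavy values for $e$, and let $H$ consist of $t$ of them. Then $v_i=v$ implies $Z_i'>1$, so $v$ has probability at most $2^{-S-\ell}$. All such states together have probability at most $2^{-\ell}$. At these states the mass deleted because of $e$ is at most $4\beta2^\ell$, and at other states it is at most $4\beta t$. Its expectation is therefore at most $8\beta t$. Summing over $e$ and $i$ in (3) completes the proof. ◀

### 2.3 The Lower Bound

Choose all potentials and keys independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic algorithm when $\theta$ is uniform. We may assume $t\le N^3$. Until the last step of the proof, $\theta$ is fixed. Let $v_i$ be the state after $i$ samples.

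**An Ideal Process.** We compare the real stream with a process that does not involve $\theta$.

A *table* $x$ assigns to each edge either an *entry*, consisting of a key and a label, or the symbol $\bot$. Let $X$ be the true table, with entries $X_e=(\kappa_e,Y_e)$. For $J\subseteq E$, let $X|_J$ agree with $X$ on $J$ and equal $\bot$ elsewhere.

An *extended sample* is a sample, except that a key sample carries the whole entry of its edge. A *configuration* is a pair $w=(v,x)$ of a state and a table. Given an extended sample $\sigma$, the configuration $\mathrm{next}_i(w,\sigma)$ is obtained in two steps. The algorithm reads $\sigma$, without the added label, as its $i$th sample. Then, if $\sigma$ is a key sample for $e$, its entry overwrites $x_e$.

Let $Q_x$ be the following distribution on extended samples. The header has its real distribution, and the last field depends on the type:

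- A key sample carries a fresh uniform entry.
- A challenge carries a uniform bit.
- A ciphertext for $e$ is generated from the entry $x_e$, or carries a uniform bit if $x_e=\bot$.

The *ideal process* repeatedly draws $\sigma\sim Q_x$ from its current table and applies $\mathrm{next}$. Give it payoff $2$ if the final output is $\theta$, and payoff $1$ otherwise. Let $\Psi_i(w)\in[1,2]$ be its expected payoff from configuration $w$ at time $i$. For $w=(v,x)$ we have
$$\Psi_{i-1}(w)=\mathop{\mathbb E}_{\sigma\sim Q_x}\Psi_i(\mathrm{next}_i(w,\sigma)). \tag{4}$$
We will show that along the real stream, $\mathbb E\ln\Psi_i(v_i,X)$ increases by only $O(N^{-3})$ per step.

**Issue 1: The Table Is Too Large.** Given all of $X$, a real key sample is determined by its header and looks nothing like an ideal one. We therefore first erase every entry whose key the algorithm does not remember.

▶ **Lemma 4.** *Fix a time $i$, a state $v$, a set $J\subseteq E$, all the labels, and the keys in $J$. Let the other keys have any joint distribution in which each takes each value with probability at most $2^{-\ell/2}$. Then*
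$$\mathbb E\,\big|\Psi_i(v,X)-\Psi_i(v,X|_J)\big|\le2N^{-4}.$$

**Proof.** Let $\mathcal E$ be the event, depending only on the keys, that the difference is positive. If $\Pr[\mathcal E]<N^{-4}$, it contributes at most $N^{-4}$. Otherwise condition on it. Each key outside $J$ now takes each value with probability at most $\beta=N^42^{-\ell/2}=N^{-176}$.

Call a ciphertext in the ideal process *stale* if its edge is outside $J$ and has not been overwritten since time $i$. Fix all the randomness of the process except the vectors $a$ and the last bits of the stale ciphertexts. What we have fixed is independent of the keys, and it determines all the other samples.

What remains is a deterministic algorithm with $S$ bits that reads the stale ciphertexts on a fixed schedule. Subtract the fixed label bits from them. They form the real stream of Lemma 3 if we started from $X$, and its null stream if we started from $X|_J$. There are at most $N^3$ keys and $N^3$ items, so the expected payoffs differ by at most $N^{-4}$. The negative part of the difference is handled in the same way. ◀

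Fix $i$, and let $\sigma$ be the real $i$th extended sample. To choose $J$, we use the decomposition into dense sources from [13, 6].

▶ **Lemma 5.** *There is a set $J\subseteq E$, determined by $(G,\kappa,v_{i-1})$, with $|J|\le S/(4\log N)$, such that $W=(v_{i-1},X|_J)$ and $W'=\mathrm{next}_i(W,\sigma)$ satisfy:*

*(a) For every edge $e$ and function $g$, $\Pr[e\notin J\text{ and }g(W)=\kappa_e]=O(N^{-4})$.*

*(b) $\mathbb E\,|\Psi_{i-1}(v_{i-1},X)-\Psi_{i-1}(W)|=O(N^{-4})$.*

*(c) $\mathbb E\,|\Psi_i(v_i,X)-\Psi_i(W')|=O(N^{-4})$.*

**Proof.** Condition on $G$ and $v_{i-1}=v$, and partition the support of $\kappa$ into cells as follows. Condition on the part not yet assigned. Choose a largest set $I\subseteq E$ for which some assignment $\kappa_I=k$ has probability at least $2^{-0.9\ell|I|}$; the empty set qualifies. The remaining tuples with $\kappa_I=k$ form the next cell. By maximality, within that cell
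$$\Pr[\kappa_{I'}=k']\le2^{-0.9\ell|I'|}\qquad\text{for all }I'\subseteq E\setminus I\text{ and all }k'. \tag{5}$$

Call the cell *good* if $\Pr[v\mid G]\ge2^{-S}N^{-4}$ and the unassigned part had conditional mass at least $N^{-4}$ when the cell was formed. The actual cell is good except with probability $2N^{-4}$. The keys are uniform given $G$, so a good cell satisfies
$$N^{-4}2^{-0.9\ell|I|}\le\Pr[\kappa_I=k\mid G,v]\le2^{-\ell|I|}\,2^SN^4.$$
Hence $0.1\ell|I|\le S+8\log N\le9S$, which gives $|I|\le S/(4\log N)$. Put $J=I$ on good cells and $J=\emptyset$ on the others. The latter contribute $O(N^{-4})$ to each claim.

Now condition on $G$, $v$ and a good cell. This fixes $W$ and all the labels. Claim (a) follows from (5), and claim (b) follows from (5) and Lemma 4.

For (c), note that $W'=(v_i,X|_{J'})$, where $J'=J\cup\{e\}$ if $\sigma$ is a key sample for $e$, and $J'=J$ otherwise. Fix the header of $\sigma$, which is independent of the keys, and take any $e'\notin J'$.

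If $\sigma$ is a key sample for some $e\notin J$, apply (5) to $\{e,e'\}$. It shows that $\kappa_{e'}$ can be guessed from $\sigma$ with probability at most $2^\ell\cdot2^{-1.8\ell}$. In every other case $\sigma$ has at most two possible values, and the guessing probability is at most $2\cdot2^{-0.9\ell}$. In all cases,
$$\mathop{\mathbb E}_\sigma\ \max_k\Pr[\kappa_{e'}=k\mid\sigma]\le2^{-0.8\ell}.$$
By Markov's inequality and a union bound, this maximum is at most $2^{-\ell/2}$ for every $e'\notin J'$, except with probability $|E|2^{-0.3\ell}\le N^{-4}$. Conditioning on $\sigma$ also fixes $W'$, so Lemma 4 applies. ◀

**Issue 2: Small Biases Accumulate.** Given $W$, the next sample is nearly ideal. However, the stream contains too many key samples for us to add up total variation distances. We use relative entropy instead, measured in nats. Recall that a bit $b$ with $\mathbb E(-1)^b=\delta$ has relative entropy at most $\delta^2$ from a uniform bit.

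We also use the level-2 inequality [22, Section 9.5], applied to edge parities as in [12]. It states that if $h:\{0,1\}^r\to[0,1]$ has mean $\alpha>0$, then
$$\sum_{|U|=2}\hat h(U)^2=O\big(\alpha^2\ln^2(3/\alpha)\big). \tag{6}$$

▶ **Lemma 6.** *Let $P_W$ be the law of $\sigma$ given $W$. Then $\mathbb E\,\mathrm{KL}(P_W\,\|\,Q_{X|_J})=O(N^{-3})$.*

**Proof.** There are at most $(|E|+1)^{S/(4\log N)}\le2^S$ possible sets $J$. Hence $W$ takes at most $2^A$ values, where $A=2S+S(\ell+K)=O(S^2)$. The header has the same law under both distributions, so we treat the three types of sample separately.

*Ciphertexts.* For $e\in J$ the two laws agree. For $e\notin J$, Parseval's identity bounds the squared bias of the last bit, averaged over $a$, by
$$\sum_k\Pr[\kappa_e=k\mid W]^2\le\max_k\Pr[\kappa_e=k\mid W].$$
By Lemma 5(a), the contribution is $O(N^{-4})$.

*Challenges.* Consider any fixed set $J_0$ of fewer than $S$ edges. Some two consecutive layers have no edge of $J_0$ between them. Adding one vector to all potentials beyond that gap preserves $X|_{J_0}$ and shifts $\Delta_z$. So $\Delta_z$ is uniform and independent of $X|_{J_0}$.

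A union bound over the at most $2^{2S}$ values of $(v_{i-1},J)$ shows that any function of $W$ equals $\Delta_z$ with probability at most $2^{2S-K}\le N^{-4}$. Let $\Delta_z'$ be an independent copy of $\Delta_z$ given $W$. By (1), the average squared bias of the challenge bit is
$$\mathbb E\,(-1)^{\langle c,\,\Delta_z+\Delta_z'\rangle}\le N^{-4}+\Pr[\Delta_z=\Delta_z']\le2N^{-4}.$$

*Key samples.* Each entry $X_e$ is uniform a priori, so its expected relative entropy from uniform given $W$ is the mutual information $I(X_e;W)$. Let $G_{<j}$ denote the first $j-1$ bits of all the potentials. By the chain rule, and since conditioning reduces entropy,
$$I(X_e;W)\le I(\kappa_e;W\mid G)+\sum_{j=1}^KI(Y_e[j];W\mid G_{<j}).$$
The keys are independent given $G$, so the first terms sum over $e$ to at most $H(W)\le A$.

For the other terms, fix $j$ and $G_{<j}$. The vector $g$ of $j$th bits of the potentials is uniform. Let $h_w(g)=\Pr[W=w\mid g,G_{<j}]$, and let $\alpha_w$ be its mean. Given $W=w$, the bias of $Y_e[j]$ is $\hat h_w(e)/\alpha_w$, where $e$ is viewed as a pair of nodes. By (6) and the concavity of $\ln^2$ on $[3,\infty)$,
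$$\sum_w\alpha_w\sum_e\Big(\frac{\hat h_w(e)}{\alpha_w}\Big)^2=O\Big(\sum_w\alpha_w\ln^2\frac3{\alpha_w}\Big)=O(A^2).$$
Key samples therefore contribute at most
$$\frac q{|E|}\cdot O(A+KA^2)=O\Big(\frac1{NS^4}\cdot\frac{S^5}{SN^2}\Big)=O(N^{-3}).\qquad◀$$

We can now finish the proof of the main theorem.

**Proof of the lower bound in Theorem 1.** For distributions $P,Q$ and a positive function $h$, Jensen's inequality gives
$$\mathbb E_P\ln h\le\ln\mathbb E_Qh+\mathrm{KL}(P\|Q).$$
Apply this given $W$, with $h(\sigma)=\Psi_i(\mathrm{next}_i(W,\sigma))$. By (4) and Lemma 6,
$$\mathbb E\ln\Psi_i(W')\le\mathbb E\ln\Psi_{i-1}(W)+O(N^{-3}).$$
The function $\ln$ is 1-Lipschitz on $[1,2]$, so parts (b) and (c) of Lemma 5 yield
$$\mathbb E\ln\Psi_i(v_i,X)\le\mathbb E\ln\Psi_{i-1}(v_{i-1},X)+O(N^{-3}).$$

Let $p_\theta$ be the success probability on the real stream with hidden bit $\theta$. Let $r_\theta$ be the probability that the ideal process, started from $(v_0,X)$, outputs $\theta$. Summing over $i$ and using concavity,
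$$p_\theta\ln2\le\ln(1+r_\theta)+O(t/N^3).$$
Neither $X$ nor the ideal process depends on $\theta$, so $r_0+r_1=1$. Averaging over $\theta$ and using concavity again, we obtain
$$\frac{p_0+p_1}2\le\log\frac32+O(t/N^3).$$
Since $\log(3/2)<0.59$, success probability $2/3$ requires $t=\Omega(N^3)$. ◀

**Nearly Matching Upper Bound.** The exponent $3$ is correct for this problem when $S=N^{o(1)}$. A one-pass algorithm can read a challenge first and then follow a fixed path to its node, decoding labels as in Section 2.1. It waits $|E|/q$ samples in expectation for each of the $S$ keys. This uses $O(\log N)$ bits and $O(N^3S^6)$ samples.

## 3 Replacing Passes by Samples

We next show that on a polynomial-size domain, extra passes cannot save more than a polynomial in samples. The simulation uses fresh samples to regenerate one fixed sequence as often as needed. Comparing an estimate with a random threshold to make the outcome repeatable is a known device in derandomization [26] and replicable learning [15].

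▶ **Theorem 7.** *Consider a $p$-pass algorithm with $s$ bits and $t$ samples over the domain $[n]$. There is a one-pass algorithm with $s+O(\log(ntp))$ bits, $\tilde O(pn^2t^3)$ samples and a free random string whose output distribution is within $0.01$ of the original in total variation, for every $D$.*

**Proof.** Let $F$ be the cumulative distribution function of $D$. Take independent uniform $u_1,\dots,u_t\in[0,1]$ from the random string, and put $x_i=\min\{x:F(x)\ge u_i\}$. These are IID samples from $D$. Let $\eta=1/(400nt)$. Except with probability $2\eta nt=0.005$, no $u_i$ is within $\eta$ of any value $F(x)$.

Run the given algorithm on $x_1,\dots,x_t$. Whenever it asks for $x_i$, find this value by binary search. To compare $F(x)$ with $u_i$, estimate $F(x)$ by counting how many of the next $O(\eta^{-2}\log(ntp))$ samples are at most $x$.

There are at most $pt\lceil\log n\rceil$ comparisons. By Hoeffding's inequality, all the estimates are accurate to within $\eta$ except with probability $0.005$. Outside the two exceptional events, every request is answered correctly. The search and the counters use $O(\log(ntp))$ bits. ◀

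The numbers $u_i$ can also be stored, at a modest cost in space. Round them to $O(\log(nt))$ bits. After guessing the states at the ends of the passes, the computation on $x_1,\dots,x_t$ is a sum of at most $2^{ps}$ read-once programs of width $2^{ps}$. Nisan's generator [20] then supplies the $u_i$ from a seed of $O((ps+\log(nt))\log t)$ bits.

## 4 Large Domains

The sample bound in Theorem 7 depends on the domain size, and this dependence cannot be removed. The example is the generator of Nisan and Zuckerman [21], built from a linear extractor. For earlier attacks on space-bounded generators by repeated reading, see [8].

We use the extractor of Raz, Reingold and Vadhan [25] in its linear form (see [5]). For every $r$, $h\le r$ and $\eta>0$, there is a map $\mathrm{Ext}(\theta,y)$ on $r$-bit inputs $\theta$, with seed length $d=O(\log^3(r/\eta))$ and any output length up to $h-O(d)$, that has two properties. It is linear in $\theta$ for each seed $y$. If $\theta$ has min-entropy at least $h$ and $y$ is uniform, then $(y,\mathrm{Ext}(\theta,y))$ is $\eta$-close to uniform.

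▶ **Proposition 8.** *Fix $0<\epsilon<1$. For all large $m$, there is a testing problem on $O(m)$-bit samples that two passes solve with $O(m)$ bits and $O(m)$ samples, while one pass requires $\Omega(m^{2-\epsilon})$ bits or $2^{\Omega(m^{\epsilon/3})}$ samples.*

**Proof.** Let $k=\lfloor m^{1-\epsilon}\rfloor$, $r=km$ and $h=r/4$. Take output length $m$, and choose $\eta=2^{-\Theta(m^{\epsilon/3})}$ so that $d\le m^\epsilon$. The task is to distinguish:

1. (Case 1) Samples $(y,b)$ with both parts uniform.
2. (Case 2) Samples $(y,\mathrm{Ext}(\theta,y))$ with $y$ uniform, for some fixed unknown $\theta$.

The first pass stores the seeds of $k+1$ samples in $O(m)$ bits. These seeds specify $r+m$ linear forms in $r$ variables, so the forms satisfy at least four independent linear relations. The second pass checks four such relations. They always hold in Case 2, and they hold with probability $1/16$ in Case 1.

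For the lower bound, take $\theta$ uniform and suppose the algorithm has at most $r/2$ bits. Given its state at any time, $\theta$ has min-entropy at least $r/4$, except with probability $2^{-r/4}$. The next sample is then $\eta$-close to uniform. Replacing the samples by uniform ones, from last to first, bounds the distinguishing advantage by $t(\eta+2^{-r/4})$. ◀

## 5 Conclusions

We have shown that rereading and supersampling are different resources, even for samples of logarithmic length. On polynomial-size domains, the worst-case price of giving up a second pass is polynomial in the number of samples. Several questions remain open.

1. (Exponent) Our bounds on this price do not match. Can $3/2$ in Corollary 2 be replaced by an arbitrarily large constant, if the domain is a sufficiently large polynomial in $t$?
2. (Simultaneous Gaps) Theorem 1 has an exponential gap in space and a polynomial gap in samples. Proposition 8 has a polynomial gap in space and a superpolynomial gap in samples. Can both gaps be superpolynomial when a sample fits in memory?
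3. (More Passes) Does a similar separation hold between $p$ and $p+1$ passes for every $p$?
4. (Natural Problems) Does any standard statistical or graph problem benefit from a second pass in this way?
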